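# An Asymptotically Sharp Threshold for Convergence of the Iteration Sequence in Primal-Dual Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible primal-dual interior-point algorithms for linear programming that use a common step length of at most one and stay in the wide neighborhood $x_js_j\ge\gamma\mu$. The iterates of the long-step algorithm with fixed centering parameter $\sigma$ converge, in every dimension, if $\gamma\ge\sigma\ln(9/\sigma)$. This bound is asymptotically exact. For each $\varepsilon>0$, all sufficiently small $\sigma$ and every dimension $n\ge1/\sigma$, they fail to converge for some problem and starting point if $\gamma\le(1-\varepsilon)\sigma\ln(1/\sigma)$. For sequences of full Newton steps the threshold is $(1+o(1))\,\sigma\ln\min\{n,1/\sigma\}$ as $\min\{n,1/\sigma\}\to\infty$. We also determine how fast the duality gap must decrease to force convergence of the iterates in all dimensions: the critical $Q$-factor is $(1+o(1))\,\gamma/\ln(1/\gamma)$ as $\gamma\to0$.

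**Key words:** Linear programming, primal-dual algorithms, wide neighborhood, convergence of iterates, analytic center

**Abbreviated title:** A threshold for convergence of primal-dual iterates

## 1. Introduction

We work with the pair of linear programs

$$\text{(LP)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

$$\text{(LD)}\qquad \max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ s\ge0,$$

where $A\in\mathbf R^{m\times n}$ has full row rank. Throughout, both problems have strictly feasible points. Their solution sets are then nonempty and bounded, but they need not be single points. A primal-dual algorithm can therefore close the duality gap without its iterates having a limit.

Ye, Tapia and Zhang [14] assumed such a limit in their proof of superlinear convergence, and they asked what conditions guarantee it. For the predictor-corrector algorithm, Ye et al. [13] and Mehrotra [8] obtained quadratic convergence of the gap without the assumption. Gonzaga and Tapia [3] then proved that the iterates of that algorithm converge to the analytic center of the solution set. For wide neighborhoods, Tapia, Zhang and Ye [10] proved convergence when the centering parameters tend to zero sufficiently fast. Bonnans and Gonzaga [1] and Bonnans and Potra [2] gave sufficient conditions covering many path-following methods.

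These results do not say where convergence stops. For primal affine scaling the boundary is known: step fractions up to $2/3$ guarantee convergence of the dual estimates, and larger ones do not (Tsuchiya and Muramatsu [11], Hall and Vanderbei [6]). We know of no published counterpart for primal-dual algorithms in wide neighborhoods.

This paper supplies one for the regime in which each step reduces the gap by a large factor. Suppose that the centering parameter $\sigma\in(0,1)$ and the step length $\theta\in(0,1]$ are constant, so that each step multiplies the gap by $q=1-\theta+\theta\sigma$. Put

$$R=\min\Big\{\frac1q,\ \frac{nq}{\theta\sigma}\Big\}.$$

We prove that iterates satisfying $x_js_j\ge\gamma\,x^Ts/n$ converge if $\gamma\ge\theta\sigma\ln(9R)$. They can fail to converge if $\gamma\le(1-\varepsilon)\theta\sigma\ln R$, provided that $R$ is large and $\theta\sigma/q\ge R^{\varepsilon-1}$. The last restriction is vacuous for full steps. The convergence result also holds for varying parameters, as long as the gap tends to zero. Together the two bounds give the thresholds stated in the abstract, including their leading constants.

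Section 2 describes the algorithm. Section 3 proves convergence, Section 4 constructs the matching periodic sequences, and Section 5 derives the thresholds.

## 2. The Primal-Dual Algorithm

Write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$ and $\mu=x^Ts/n$. Let $e$ be the vector of ones and $\Omega$ the set of strictly feasible pairs $(x,s)$. For $0<\gamma<1$, the wide neighborhood is

$$\mathcal W(\gamma)=\{(x,s)\in\Omega:\ x_js_j\ge\gamma\mu\ \text{ for all } j\}.$$

Given $\sigma\in[0,1]$, the direction of Kojima, Mizuno and Yoshise [7] is the unique solution of

$$Xd_s+Sd_x=\sigma\mu e-Xs,\qquad Ad_x=0,\qquad A^Td_y+d_s=0. \tag{1}$$

The next iterate is $(x^+,s^+)=(x,s)+\theta(d_x,d_s)$, with $0<\theta\le1$. Set

$$\omega=\theta\sigma,\qquad q=1-\theta+\omega.$$

Then $\omega\le\sigma\le q$. From (1) and $d_x^Td_s=0$ we get

$$\mu^+=q\mu,\qquad x_js_j^++s_jx_j^+=\omega\mu+(2-\theta)x_js_j. \tag{2}$$

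A *run* is a sequence $\{(x^k,s^k)\}\subset\Omega$ generated in this way with parameters $\sigma_k,\theta_k$. The quantities $\mu_k,\omega_k,q_k$ are defined accordingly.

**Algorithm (Long-step path following).** Fix $\sigma,\gamma\in(0,1)$ and start in $\mathcal W(\gamma)$. At each iteration solve (1), and take the largest $\theta\le1$ for which the whole step lies in $\mathcal W(\gamma)$.

This algorithm satisfies $\mu_k\to0$ (Wright [12, Chapter 5]). The following lemma identifies its runs.

**Lemma 1.** Let $0<\sigma<1$, and let $(x,s)$ and $(x^+,s^+)$ lie in $\mathcal W(\gamma)$. If $\theta=1$, or if $x_j^+s_j^+=\gamma\mu^+$ for some $j$, then $\theta$ is the step length chosen by the Algorithm.

**Proof.** At step length $t$, the slack in the $j$th inequality of $\mathcal W(\gamma)$ is

$$(1-t)(x_js_j-\gamma\mu)+t\sigma\mu(1-\gamma)+t^2(d_x)_j(d_s)_j.$$

This function is either positive on $(0,1]$ or strictly concave. In both cases it is nonnegative on $[0,\theta]$. If it vanishes at $\theta$, then it is strictly concave and is negative beyond $\theta$. ∎

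## 3. Convergence of the Iteration Sequence

In this section we fix a run in $\mathcal W(\gamma)$ with $\mu_k\to0$, and we usually omit the index $k$. Constants may depend on the problem and the run, but not on $k$.

Let $(B,N)$ be the optimal partition. Let $(x^*,s^*)$ be the analytic center of the solution set, that is, the optimal pair maximizing $\sum_B\ln x_j+\sum_N\ln s_j$. For $j\in B$, let $U_j$ be the largest value of $x_j$ at an optimal solution. Put

$$w_j=x_js_j/\mu\in[\gamma,n],\qquad p_j=(d_x)_j/x_j.$$

When $\sigma>0$, also put

$$\hat s_j=\frac{s_j+(d_s)_j}{\sigma\mu}=\frac{1-w_jp_j/\sigma}{x_j}. \tag{3}$$

The size estimates in part (i) of the next lemma are standard (Güler and Ye [5]).

**Lemma 2.**

(i) The run is bounded, $x_N=O(\mu)$, and $x_B$ is bounded away from zero. For $j\in B$ we have $U_js_j\le n\mu$ and $U_j\le nx_j^*$.

(ii) $\|p_B\|=O(\sigma+\mu)$ and $\sum_B(d_x)_j/x_j^*=O(\mu)$.

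(iii) At iterations with $\sigma>\mu$,

$$\hat s_B^T(d_x)_B=O(\mu),\qquad \|x_B-x_B^*\|^2=O(\|p_B/\sigma\|^2+\mu).$$

**Proof.** Differences of primal feasible points are orthogonal to differences of dual feasible slacks. Hence $x^Ts^0+s^Tx^0=n\mu+n\mu_0$, which bounds the run. Likewise, $\bar x^Ts+x^T\bar s=n\mu$ for every optimal pair $(\bar x,\bar s)$. This gives $x_N=O(\mu)$ and $U_js_j\le n\mu$, and so $x_j\ge\gamma U_j/n$ for $j\in B$.

The optimality condition for $x^*$ says that $(1/x_j^*)_{j\in B}$ is orthogonal to $\ker A_B$. Thus $\sum_B\bar x_j/x_j^*=|B|$ for every optimal $\bar x$, which completes (i).

Since $d_x^Td_s=0$, equation (1) gives $\sum_jw_jp_j^2\le\sum_j(\sigma-w_j)^2/w_j=O(1)$. Therefore $(d_x)_N=O(\mu)$. The images of $(d_x)_B$ and $x_B^*-x_B$ under $A_B$ are now both $O(\mu)$, so both vectors lie within $O(\mu)$ of $\ker A_B$. This proves the second estimate in (ii).

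The vector $s+d_s-s^*$ lies in the range of $A^T$, and $s_B^*=0$. Hence $(s+d_s)_B/\mu$, whose entries are $(\sigma-w_jp_j)/x_j$, is orthogonal to $\ker A_B$. Multiplying it by $(d_x)_B$ gives

$$\sum_Bp_j(\sigma-w_jp_j)=O\big(\mu(\sigma+\|p_B\|)\big).$$

As $w_j\ge\gamma$, it follows that $\|p_B\|=O(\sigma+\mu)$.

If $\sigma>\mu$, then $\hat s_B$ is bounded and orthogonal to $\ker A_B$. This gives the first estimate in (iii). With $z=x_B^*-x_B$ it also gives $\sum_Bz_j(\hat s_j-1/x_j^*)=O(\mu)$. By (3), this reads

$$\sum_B\frac{z_j^2}{x_jx_j^*}=\sum_B\frac{z_jw_jp_j}{\sigma x_j}+O(\mu).$$

The second estimate follows from the Cauchy-Schwarz inequality. ∎

We consider two alternative conditions on the parameters.

**(A)** For all large $k$, $\ \gamma\ge\omega_k\ln(9/q_k)$.

**(B)** For some $\rho\in(0,1]$ and all large $k$, $\ \omega_k\ge\rho q_k$ and $\gamma\ge\omega_k\ln(9n/\rho)$.

Under (A) we measure progress by the logarithmic barrier of the optimal face. Under (B) we truncate the slope of that barrier. For $j\in B$, let $G_j$ be an antiderivative of $t\mapsto\min\{V_j,1/t\}$ on $(0,\infty)$, where

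$$V_j=\infty\ \text{ under (A)},\qquad V_j=\frac{2n}{\rho U_j}\ \text{ under (B)}.$$

**Lemma 3.** Assume (A) or (B). There is $\kappa>0$ such that, for all large $k$ with $\sigma>0$ and all $j\in B$,

$$G_j(x_j^+)-G_j(x_j)-\hat s_j(x_j^+-x_j)\ \ge\ \kappa\,\omega w_j(p_j/\sigma)^2. \tag{4}$$

**Proof.** Omit $j$, and put $r=x^+/x$ and $\chi=w/\omega$. Under either condition, $\chi\ge\gamma/\omega\ge\ln9>2$. By (3), $x\hat s=1-\chi(r-1)$. The right side of (4) is $\kappa\chi(r-1)^2$, and we may assume $r\ne1$.

*Condition (A).* The left side of (4) is $(\chi-f)(r-1)^2$, where

$$f=\frac{r-1-\ln r}{(r-1)^2}.$$

For $r>1$ we have $f\le1/2$. For $r<1$,

$$f=\sum_{i\ge0}\frac{(1-r)^i}{i+2}\le\frac12+\ln\frac1r.$$

By (2), $s^+/s\le2+1/\chi\le3$. The inequality $x^+s^+\ge\gamma q\mu$ therefore gives $1/r\le3w/(\gamma q)$. In both cases,

$$f\le\tfrac12+\ln(3/q)+\ln(w/\gamma). \tag{5}$$

On the other hand, $\chi=(w/\gamma)(\gamma/\omega)\ge\ln(9/q)+\ln(w/\gamma)$. Hence $\chi-f\ge\ln3-\frac12>\frac12$. Since $q\ge\omega$, (5) also gives $f\le\frac12+\ln(3\chi/\gamma)$. These two bounds imply $\chi-f\ge\kappa\chi$ for some $\kappa>0$ depending only on $\gamma$.

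*Condition (B).* Put $a=xV$. By Lemma 2, $a$ is bounded away from zero. All limit points of the run are optimal, so eventually $x\le\frac32U$ and $a\le\bar a:=3n/\rho$. Moreover $s^+=(1-\theta)s+\omega\mu\hat s$, so

$$\hat s\le\frac{s^+}{\omega\mu}\le\frac{nq}{\omega U}\le\frac V2. \tag{6}$$

Suppose that $r>1$, and put $\zeta=\chi(r-1)$. By concavity, the left side of (4) is at least

$$(r-1)\big(\min\{a,1/r\}-(1-\zeta)\big).$$

Since $\chi>2$, we have $1/r-(1-\zeta)\ge\zeta/2$. By (6), $1-\zeta\le a/2$, and hence

$$a-(1-\zeta)\ge\max\{a/2,\ \zeta-1\}\ge\min\{a/4,\ 1/2\}\,\zeta.$$

This proves (4) for $r>1$.

Suppose that $r=1-z<1$. For $0\le t<1$,

$$\min\{\bar a,(1-t)^{-1}\}\le1+t\min\{\bar a,(1-t)^{-1}\}.$$

The minimum is nondecreasing in $t$, so

$$G(x)-G(x^+)\le\int_0^z\min\{\bar a,(1-t)^{-1}\}\,dt\le z+z^2\int_0^1\min\{\bar a,(1-t)^{-1}\}\,dt.$$

The last integral equals $1+\ln\bar a$. Since $-\hat s(x^+-x)=z+\chi z^2$, the left side of (4) is at least $(\chi-1-\ln\bar a)z^2$. Finally, $\chi\ge\ln3+\ln\bar a$, so (4) holds for any $\kappa\le(\ln3-1)/\ln(3\bar a)$. ∎

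We can now prove the convergence theorem. Its division into summable and nonsummable centering follows Bonnans and Gonzaga [1].

**Theorem 1.** Let a run in $\mathcal W(\gamma)$ satisfy $\mu_k\to0$ and either (A) or (B). Then

(i) the run converges to a strictly complementary solution;

(ii) if $\sum\omega_k=\infty$, its limit is the analytic center $(x^*,s^*)$.

**Proof.** We treat $x$. The proof for $s$ is obtained by exchanging $B$ with $N$ and $\ker A$ with the range of $A^T$. Define

$$\phi(x)=\sum_B\Big[G_j(x_j^*)-G_j(x_j)+\frac{x_j-x_j^*}{x_j^*}\Big].$$

By Lemma 2(i), $V_j>1/x_j^*$. Thus $\phi$ is convex and nonnegative, and it vanishes only when $x_B=x_B^*$. On a compact positive box containing $x_B^*$ and all $x_B^k$, it is Lipschitz and is $O(\|x_B-x_B^*\|^2)$.

We claim that there are $c_1\in(0,1)$ and $C_1$ such that, for large $k$,

$$\phi(x^{k+1})\le(1-c_1\omega_k)\phi(x^k)+C_1\theta_k\mu_k. \tag{7}$$

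If $\sigma\le\mu$, then $x_B^+-x_B=O(\theta\mu)$ by Lemma 2(ii), and $\omega\phi(x)=O(\theta\mu)$. So (7) holds. If $\sigma>\mu$, we sum (4) over $B$ and use Lemma 2(ii) and (iii) to get

$$\phi(x^+)-\phi(x)\le-\kappa\gamma\omega\|p_B/\sigma\|^2+O(\theta\mu).$$

The last estimate of Lemma 2 now gives (7).

Observe that $\theta_k\mu_k=\mu_k-\mu_{k+1}+\omega_k\mu_k$. If $\sum\omega_k<\infty$, then $\|x_B^{k+1}-x_B^k\|=O(\omega_k+\theta_k\mu_k)$ is summable, and $x_B^k$ converges.

If $\sum\omega_k=\infty$, put $\psi_k=\phi(x^k)+C_1\mu_k$. Then (7) gives

$$\psi_{k+1}\le(1-c_1\omega_k)\psi_k+2C_1\omega_k\mu_k.$$

Since $\mu_k$ is nonincreasing, $\limsup\psi_k\le2C_1\mu_i/c_1$ for every large $i$. Hence $\psi_k\to0$ and $x_B^k\to x_B^*$.

In both cases $x_N^k\to0$ and the limit of $x_B^k$ is positive. ∎

## 4. Periodic Iteration Sequences

Now let $\sigma\in(0,1)$ and $\theta\in(0,1]$ be constant. Put

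$$\rho=\omega/q,\qquad R=\min\{1/q,\ n/\rho\},\qquad \lambda=2-\theta\in[1,1+q].$$

Theorem 1 gives convergence when $\gamma\ge\omega\ln(9R)$. To show that this is sharp, we first prescribe the history of each variable and then find a linear program that produces those histories.

A *profile* is a pair of positive $T$-periodic sequences $(u_k,v_k)$ satisfying

$$q\,u_kv_{k+1}+v_ku_{k+1}=q+\lambda u_kv_k. \tag{8}$$

This is (2) for $x_j^k=u_k$, $s_j^k=\rho q^kv_k$ and $\mu_k=q^k$. With indices modulo $T$ and sums over one period, define

$$h_k=u_kv_k,\qquad \Delta_k=u_{k+1}-u_k,\qquad W=\sum_kh_k,\qquad D_l=\sum_kv_{k-l}\Delta_k.$$

We call $D_l$ the *defect at lag $l$*. Periodicity and summation of (8) give

$$\sum_lD_l=0,\qquad D_0-qD_{-1}=q(T-\rho W). \tag{9}$$

The next lemma uses all cyclic shifts of each profile. A similar symmetrization was used for cycles of the heavy-ball method by Goujaud et al. [4].

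**Lemma 4.** Take a list of $M$ profiles, repetitions allowed, with $MT<n$. Suppose that their defects sum to zero at every lag and that $h_k\ge\gamma/\rho$ for all of them. Then some problem with $n$ variables has a run in $\mathcal W(\gamma)$, with parameters $\sigma,\theta$ and with $\mu_k=q^k$, in which every shift of every listed profile occurs as a coordinate.

**Proof.** Form $u^k,v^k\in\mathbf R^{MT}$ from the entries $u_{k+i}$ and $v_{k+i}$, $0\le i<T$, of all listed profiles. The product $(v^k)^T(u^{k+l+1}-u^{k+l})$ is the total defect at lag $l$, so it is zero. Thus every $v^k$ is orthogonal to the span $\mathcal L$ of the differences $u^{i+1}-u^i$.

Let the rows of $A_0$ be a basis of $\mathcal L^\perp$. Append $n-MT$ further variables, and set

$$A=(A_0,\,0),\quad b=A_0u^0,\quad c=(0,\,e),\qquad x^k=(u^k,\,q^ke),\quad s^k=(\rho q^kv^k,\,e).$$

These points are strictly feasible. Summing (9) over the list gives $\rho(u^k)^Tv^k=MT$. Hence $\mu_k=q^k$, and the points lie in $\mathcal W(\gamma)$.

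Equation (2) holds for the first $MT$ coordinates by (8), and for the others because $1+q=\omega+\lambda$. Therefore $(x^{k+1}-x^k,\,s^{k+1}-s^k)/\theta$ solves (1). ∎

Fix $\varepsilon\in(0,1)$ and assume that $\rho\ge R^{\varepsilon-1}$. Set

$$\beta=1-\varepsilon,\quad \ell=\ln R,\quad g=\beta q\ell,\quad J=\lceil8/\varepsilon\rceil,\quad T=\lceil\ell^3\rceil,\quad Q=R^{1-2/J}.$$

For $1\le j\le J$, set

$$K_j=Q^{1/(j+1)},\qquad H_j=K_j^{\,j}=Q^{j/(j+1)}.$$

In the rest of this section $R$ is sufficiently large. All estimates are for $R\to\infty$ and are uniform in every parameter except $\varepsilon$. The symbol $\tilde O$ suppresses powers of $\ell$. We repeatedly use $q\le1/R$, which gives $qQ\le R^{-2/J}$.

A lag $i$ with $2\le i\le T-2$ has *depth* $j(i)=\min\{J,T-1-i\}$. A quantity is *negligible at lag $i$* if it is $O(H_{j(i)}R^{-\eta})$ for some $\eta>0$ depending only on $\varepsilon$. A sum of $\tilde O(1)$ quantities with a common such bound is again negligible.

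We build profiles step by step. Step $k$ leads from time $k$ to time $k+1$. If we write $u_kv_{k+1}=1-t_k$, then (8) becomes

$$r_k:=\frac{u_{k+1}}{u_k}=\lambda+\frac{qt_k}{h_k},\qquad h_{k+1}=r_k(1-t_k). \tag{10}$$

Four kinds of step will be used.

* A *rest* has $t_k=0$. Then $r_k=h_{k+1}=\lambda$, whatever $h_k$ is.
* A *ramp* of ratio $K\ge0$ has $t_k=-Kh_k$. Then $r_k=\lambda-qK$ and $h_{k+1}=r_k(1+Kh_k)$. We always have $qK=o(1)$.
* A *dip* takes the unique $t_k\in(0,1)$ for which $h_{k+1}=g$. This value depends continuously on $h_k$, and $\lambda\le r_k\le\lambda+q/h_k$.
* A *move* follows a dip and has $|t_k|\le1/2$. Then $r_k=\lambda+t_k/(\beta\ell)$ and $1/3\le h_{k+1}\le2$.

Each of these steps leaves $h_{k+1}\ge g$.

By a *family* we mean profiles with $h_k\ge g$ that depend continuously on a parameter $\tau\in[-1,1]$. We need one family for each equation to be solved. The first is the source of the logarithm in the threshold.

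**Lemma 5.** There is a family $P_{T-1}$, with $u$ nonconstant, such that

(i) $D_{-1}\le-\beta\ell/5$ at $\tau=-1$, and $D_{-1}\ge\varepsilon\ell/3$ at $\tau=1$;

(ii) $D_i$ is negligible at lag $i$ for $2\le i\le T-2$, and $W=\tilde O(1)$.

**Proof.** Let $\delta$ vary affinely from $1/2$ at $\tau=-1$ to $1/H_{J-1}$ at $\tau=1$. Start at time $-1$ with $u=1$ and $h=\lambda$, and make a dip. At step $0$, drop $u$ by the factor $r_0=\delta$, so that $t_0=-(\lambda-\delta)\beta\ell$. Then $h_1\ge\delta\ge g$ and $v_1=O(\ell)$.

Steps $1,\dots,J$ are dips, each with $r_k=1+O(1/\ell)$. After them, alternate moves having $t_k=1/J$ with dips, subject to the ceiling $u_k\le\lambda^{k+1-T}$. Precisely, $t_k$ is the smaller of its prescribed value and the value that lands on the ceiling.

This rule is continuous in $\delta$. It preserves $h_{k+1}\ge g$ because $h_{k+1}$ is concave in $t_k$. Once the ceiling is reached, all steps are rests. Each complete move multiplies $u$ by at least $1+1/(J\beta\ell)$, so the ceiling is reached within $O(\ell^2)$ steps. At time $T-1$ we therefore have $u=1$ and $h=\lambda$, and the sequences close up to a profile.

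By (10),

$$D_{-1}=\sum_k(1-t_k)(r_k-1).$$

The drop contributes $-(1-\delta)(1+(\lambda-\delta)\beta\ell)$, and all other terms are nonnegative. If $\delta=1/2$, those terms sum to at most $\sum_{k\ne0}\Delta_k/u_k\le2$. This proves the first bound in (i).

For the second bound, note that $\sum_{k\ne0}\ln r_k=\ln(1/\delta)$. The dips contribute $o(1)$ to this sum, because all except steps $1,\dots,J$ have $r_k=1+O(q)$. The remaining steps have $t_k\le1/J$. At $\tau=1$ we obtain

$$D_{-1}\ge(1-1/J)\ln H_{J-1}-\beta\ell-O(1)\ge(1-4/J-\beta)\ell-O(1)\ge\varepsilon\ell/3.$$

For $2\le k\le T$ we have $h_k\le2$ and $u_k\ge\delta$. Hence $W=\tilde O(1)$, and every $v_k$ is $O(H_{J-1})$. The total variation of $u$ over a period is bounded, so every defect is $O(H_{J-1})$. This is negligible at lags of depth $J$.

The other lags in (ii) are $-i$ with $2\le i\le J$, and $D_{-i}=\sum_{k=0}^{T-1}v_{k+i}\Delta_k$. If $k\ge1$ and $k+i\le T$, then $0\le\Delta_k\le u_{k+i}$, so the term is at most $2$. Every other term involves one of $v_1,\dots,v_J$. These are $O(\ell)$, since $v_k\le g/\delta\le1$ for $2\le k\le J$. Thus $D_{-i}=\tilde O(1)$, which is negligible. ∎

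The next families adjust one lag each, with little effect on $D_{-1}$. Put $l'=5$ for $l=2,3$, and $l'=1$ for $l\ge4$.

**Lemma 6.** For each $l$ with $2\le l\le T-2$ there is a family $P_l$ such that

(i) $D_l=v_0\dfrac{\tau+o(1)}{4\beta\ell}$, where $v_0=\Theta(H_{j(l)})$, and $v_0=(1+o(1))H_J$ if $l\le5$;

(ii) $D_5=-v_0\dfrac{\tau+o(1)}{4\beta\ell}$ if $l=2$ or $3$;

(iii) $D_i$ is negligible at lag $i$ for $2\le i\le T-2$, $i\ne l,l'$;

(iv) $D_{-1}=O(1)$ and $W=O(H_J)$.

**Proof.** Let $j=j(l)$. Steps $-j,\dots,-1$ are ramps of ratio $K_j$. Steps $l-1$ and $l'-1$ are dips. Step $l$ is a move with $t_l=\tau/4$, and step $l'$ is a move to be determined. All other steps, including step $l'+1$, are rests.

Start at time $l'+2$ with $u=1$ and $h=\lambda$, and perform $T$ steps. The last step that is not a rest is step $l'$. Choose its parameter so that the product of all the $r_k$ is one. This choice is continuous in $\tau$, and the final rest restores the initial state.

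Every dip starts from $h\ge1/3$. Hence all steps except the two moves have $r_k=1+O(qK_j)$, and the product of these ratios is $1+o(1/\ell)$. It follows that $t_{l'}=-\tau/4+o(1)$, which is admissible. It also follows that $u_k=1+O(1/\ell)$ and

$$\Delta_l=\frac{\tau+o(1)}{4\beta\ell},\qquad \Delta_{l'}=-\frac{\tau+o(1)}{4\beta\ell}.$$

Along the ramps, $v_{-j+a}=\Theta(K_j^{\,a})$ for $0\le a\le j$. Every other $v_k$ is $O(1)$. For $l\le5$ the ramps start from $h=\lambda$, so $v_0=(1+o(1))H_J$. Since $TqK_jH_j=TqQ=o(1)$,

$$D_i=v_{l-i}\Delta_l+v_{l'-i}\Delta_{l'}+o(1). \tag{11}$$

For $i\ne l$, the factor $v_{l-i}$ is $O(1)$ unless $i=l+j-a$ with $1\le a<j$. In that case $i\le T-2$, the depth of $i$ is at least $a$, and $v_{l-i}=O(Q^{a/(j+1)})$. This is negligible at lag $i$, because $a/(j+1)<a/(a+1)$. The same argument applies to $v_{l'-i}$ for $i\ne l'$. All the assertions now follow from (11) and the sizes of the $v_k$. ∎

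The last family adjusts the right side of the second identity in (9).

**Lemma 7.** There is a family $P_0$ such that

(i) $T-\rho W\le-1/2$ at $\tau=-1$, and $T-\rho W\ge1/2$ at $\tau=1$;

(ii) every defect is $\tilde O(q\rho^{-1-1/J})$.

**Proof.** Put $\bar K=(T^2/\rho)^{1/J}$. Steps $-J,\dots,-1$ are ramps of ratio $(1-\tau)\bar K/2$. Step $0$ is a dip, step $1$ is a closing move chosen as in Lemma 6, and all other steps are rests.

The closing move has $t_1=O(\ell Tq\bar K)=o(1)$. Every $\Delta_k$ is $O(Tq\bar K)$ and every $v_k$ is $O(\bar K^J)$, which proves (ii).

At $\tau=-1$ we have $W\ge h_0\ge T^2/(2\rho)$. At $\tau=1$ the ramps are rests, so $W=(T-2)\lambda+g+1+o(1)=T-1+o(1)$. Since $\rho\le1$, (i) follows. ∎

To combine the families we use the Poincaré-Miranda theorem [9]. It states that a continuous map $F:[-1,1]^d\to\mathbf R^d$ has a zero if, for each $i$, $F_i\le0$ on the face $\tau_i=-1$ and $F_i\ge0$ on the face $\tau_i=1$.

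**Theorem 2.** For each $\varepsilon\in(0,1)$ there is $R_0$ with the following property. Let $\sigma\in(0,1)$, $\theta\in(0,1]$ and $n$ satisfy $R\ge R_0$ and $\rho\ge R^{\varepsilon-1}$, and put

$$\gamma=(1-\varepsilon)\,\theta\sigma\ln R.$$

Then some problem with $n$ variables has a run in $\mathcal W(\gamma)$, with constant parameters $\sigma,\theta$, such that

(i) $\mu_k=q^k$, but $\{x^k\}$ does not converge;

(ii) the run is generated by the Algorithm with parameters $\sigma,\gamma$.

If $\theta=1$, the same run serves for every smaller $\gamma>0$.

**Proof.** Give each family $P_l$, $l\in\{0,2,3,\dots,T-1\}$, its own parameter $\tau_l$. Form a list containing

* $N_0=\lceil\rho Q\rceil$ copies of $P_0(\tau_0)$,
* $T$ copies of $P_{T-1}(\tau_{T-1})$,
* three copies of $P_5(\tau_5)$,
* one copy of every other $P_l(\tau_l)$.

We have $R^{\varepsilon/2}\le\rho Q\le nR^{-2/J}$. The length $M$ of the list therefore satisfies

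$$MT\le(N_0+2T)T=\tilde O(\rho Q)<n.$$

Let $F_0$ be the sum of $T-\rho W$ over the list. For $2\le i\le T-1$, let $F_i$ be the sum of $D_i$ over the list. We check that $F_i$ has the sign of $\tau_i$ whenever $\tau_i=\pm1$.

In $F_0$, the copies of $P_0$ contribute at least $N_0/2$ in absolute value, with the required sign. The other profiles contribute $\tilde O(1+\rho H_J)=o(N_0)$.

In every other $F_i$, the copies of $P_0$ contribute only $\tilde O(qQ\rho^{-1/J})=\tilde O(R^{-1/J})=o(1)$.

In $F_{T-1}$, the copies of $P_{T-1}$ contribute at least a constant multiple of $T\ell$, with the required sign. The profiles of Lemma 6 contribute $O(T)$.

For $2\le i\le T-2$ with $i\ne5$, the profile $P_i$ contributes an amount of order $H_{j(i)}/\ell$, with the required sign. The sum of the other contributions is negligible at lag $i$.

For $i=5$, measure in units of $H_J/(4\beta\ell)$. The copies of $P_5$ contribute $3\tau_5+o(1)$. The profiles $P_2$ and $P_3$ together contribute at most $2+o(1)$ in absolute value, and everything else contributes $o(1)$.

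The Poincaré-Miranda theorem now gives parameters at which all $F_i$ vanish. By the second identity in (9), the total defect at lag $0$ vanishes. By the first, so does the total defect at lag $1$.

Since $\gamma/\rho=g$, Lemma 4 applies. The resulting run contains the nonconstant periodic coordinate of Lemma 5, which proves (i).

All shifts of the profiles are present, so at every iteration some coordinate makes a dip and lands on $x_js_j=\gamma\mu$. Lemma 1 gives (ii), and it also gives the last assertion. ∎

## 5. The Thresholds

Let $\gamma_{\rm long}(\sigma,n)$ be the supremum of those $\gamma$ for which the Algorithm has a nonconvergent run on some problem with $n$ variables. Let $\gamma_{\rm full}(\sigma,n)$ be the corresponding supremum for runs in $\mathcal W(\gamma)$ with $\sigma_k=\sigma$ and $\theta_k=1$. An empty supremum is taken to be zero.

**Theorem 3.**

(i) If $\gamma\ge\sigma\ln(9/\sigma)$, every run of the Algorithm converges to the analytic center. As $\sigma\to0$, uniformly in $n\ge1/\sigma$,

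$$\gamma_{\rm long}(\sigma,n)=(1+o(1))\,\sigma\ln(1/\sigma).$$

(ii) As $\min\{n,1/\sigma\}\to\infty$,

$$\gamma_{\rm full}(\sigma,n)=(1+o(1))\,\sigma\ln\min\{n,1/\sigma\}.$$

(iii) Fix $\varepsilon\in(0,1)$ and let $\gamma$ be sufficiently small. In every dimension, each run in $\mathcal W(\gamma)$ with

$$\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}\le(1-\varepsilon)\frac{\gamma}{\ln(1/\gamma)}$$

converges. Some run in $\mathcal W(\gamma)$ with $\mu_{k+1}/\mu_k=(1+\varepsilon)\gamma/\ln(1/\gamma)$ for all $k$ does not.

(iv) Fix $\nu\in(0,1)$ and let $n=\lceil\sigma^{-\nu}\rceil$. As $\sigma\to0$,

$$\gamma_{\rm long}(\sigma,n)\ge\Big(\frac{1+\nu}2-o(1)\Big)\sigma\ln(1/\sigma).$$

**Proof.** For the Algorithm, $\omega_k\le\sigma\le q_k$, so $\gamma\ge\sigma\ln(9/\sigma)$ implies (A). Since $\mu_k\to0$ and $q_k\ge\sigma>0$, we have $\sum\theta_k=\infty$, and hence $\sum\omega_k=\infty$. Theorem 1 gives the first assertion of (i) and the upper bound on $\gamma_{\rm long}$.

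For full steps, $\omega=q=\sigma$, $\rho=1$ and $R=\min\{n,1/\sigma\}$. Theorem 1 gives $\gamma_{\rm full}\le\sigma\ln(9R)$. Theorem 2 gives the lower bounds in (i) and (ii).

Under the hypothesis of (iii), $\mu_k\to0$. Also $\omega_k\ln(9/q_k)\le q_k\ln(9/q_k)$. The function $q\ln(9/q)$ is increasing on $(0,1]$, and its value at $(1-\varepsilon)\gamma/\ln(1/\gamma)$ is $(1-\varepsilon+o(1))\gamma$. Thus (A) holds. For the converse, take $\theta=1$, $\sigma=(1+\varepsilon)\gamma/\ln(1/\gamma)$ and $n\ge1/\sigma$. Then $\gamma\le(1-\varepsilon/3)\sigma\ln(1/\sigma)$ for small $\gamma$, and Theorem 2 applies.

For (iv), choose $\theta$ so that $q=\sigma^{(1+\nu)/2}$. Then $\theta\to1$, $R\sim\sigma^{-(1+\nu)/2}$ and $\rho R\sim\sigma^{-\nu}$. Theorem 2 applies for every fixed $\varepsilon<\nu$. ∎

## 6. Further Remarks

In [14], convergence of the iterates is the hypothesis and superlinear convergence of the gap is the conclusion. Theorem 1 gives an implication in the other direction. In a fixed wide neighborhood, $Q$-superlinear convergence of the gap implies (A), and hence convergence of the iterates. Theorem 3(iii) shows that a linear rate already suffices, and it identifies that rate for small $\gamma$. Condition (A) also holds whenever $\sigma_k\to0$, however slowly.

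Shorter steps are not always safer. For $n=\lceil\sigma^{-\nu}\rceil$ with $0<\nu<1$, full-step runs converge once $\gamma\ge\sigma\ln(9n)\sim\nu\sigma\ln(1/\sigma)$. By Theorem 3(iv), slightly damped runs can still fail to converge in narrower neighborhoods. For $n<1/\sigma$ we have not determined the leading constant of $\gamma_{\rm long}$ in general.

Theorem 1 gives explicit conditions for all parameter values, but Theorem 2 is asymptotic, and the $R_0$ obtained from its proof is large. It does not locate the threshold for a moderate value such as $\sigma=0.1$, and it does not cover heavily damped steps. Its starting points are specially constructed, and we make no claim about the stability of the resulting cycles.

## References

[1] J. F. Bonnans and C. C. Gonzaga, "Convergence of interior point algorithms for the monotone linear complementarity problem," *Mathematics of Operations Research* **21** (1996) 1-25.

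[2] J. F. Bonnans and F. A. Potra, "On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems," *Mathematics of Operations Research* **22** (1997) 378-407.

[3] C. C. Gonzaga and R. A. Tapia, "On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set," *SIAM Journal on Optimization* **7** (1997) 47-65.

[4] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[5] O. Güler and Y. Ye, "Convergence behavior of interior-point algorithms," *Mathematical Programming* **60** (1993) 215-228.

[6] L. A. Hall and R. J. Vanderbei, "Two-thirds is sharp for affine scaling," *Operations Research Letters* **13** (1993) 197-201.

[7] M. Kojima, S. Mizuno and A. Yoshise, "A primal-dual interior point algorithm for linear programming," in N. Megiddo, ed., *Progress in Mathematical Programming*, Springer (New York), 1989, 29-47.

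[8] S. Mehrotra, "Quadratic convergence in a primal-dual method," *Mathematics of Operations Research* **18** (1993) 741-751.

[9] C. Miranda, "Un'osservazione su un teorema di Brouwer," *Bollettino dell'Unione Matematica Italiana* (2) **3** (1940) 5-7.

[10] R. A. Tapia, Y. Zhang and Y. Ye, "On the convergence of the iteration sequence in primal-dual interior-point methods," *Mathematical Programming* **68** (1995) 141-154.

[11] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* **5** (1995) 525-551.

[12] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM (Philadelphia), 1997.

[13] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming* **59** (1993) 151-162.

[14] Y. Ye, R. A. Tapia and Y. Zhang, "A superlinearly convergent $O(\sqrt nL)$-iteration algorithm for linear programming," technical report, Rice University (Houston, TX), July 1991.
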